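# Tight Lower Bounds for Ultra-Long Prefix Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefix learning adapts a frozen transformer by training extra tokens, each of which supplies both a key and a value. For a stylized attention model, Liang, Shi, Song and Yang state that gradient descent fits any dataset with prefix length $m\approx\lambda^{-2}$ and training time about $\lambda^{-1}$, where $\lambda$ is the least eigenvalue of a kernel matrix. We study how far this guarantee can be improved.

We construct five points in the plane on which training takes time $\lambda^{-2+o(1)}$, so the stated rate is false. On the same points, length $\lambda^{-1+o(1)}$ is necessary for every prefix with tokens of norm $\lambda^{-o(1)}$. This length is also necessary, with no restriction on norms, for gradient descent with step size $m^{-1-o(1)}$ to converge to a small loss. Both exponents are exact: on every dataset, length $\lambda^{-1-o(1)}$ and time $\lambda^{-2-o(1)}$ suffice, up to factors polynomial in the sample size and dimension. The cause is that tying keys to values can square the least eigenvalue of the tangent kernel.

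## 1 Introduction

Prompt tuning [LAC21] and prefix tuning [LL21] specialize a pretrained language model by learning a sequence of virtual tokens. Longer sequences often perform better in experiments. This makes it important to know what a longer prefix provably achieves.

Liang, Shi, Song and Yang [LSSY24] approach this through the Neural Tangent Kernel (NTK). Suppress logarithms and polynomial factors in the sample size $n$ and dimension $d$. Their Theorem 3.2 then takes prefix length $m=\lambda^{-2}$ and step size $\eta=\lambda/m$, and promises small loss after $T=1/(m\eta\lambda)$ steps. We call $m\eta T$ the *training time*, and we ask:

> *What are the best possible powers of $\lambda$ in the prefix length and the training time?*

The exponent of the length can be halved, while the exponent of the time must be doubled.

| | Prefix length | Training time |
|---|---|---|
| Stated in [LSSY24] | $\lambda^{-2}$ | $\lambda^{-1}$ |
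| Necessary, in the sense of Theorem 3.3 | $\lambda^{-1+o(1)}$ | $\lambda^{-2+o(1)}$ |
| Sufficient, by Theorem 4.1 | $\lambda^{-1-o(1)}$ | $\lambda^{-2-o(1)}$ |

Our contributions are as follows.

- We show that the least eigenvalue of the true tangent kernel can be $O(\lambda^2)$, and is never much smaller; see Section 3.2.
- We prove lower bounds on time and length for an explicit dataset; see Section 3.3. The time bound holds for the nonlinear dynamics, with the initialization and parameters of [LSSY24]. In every dimension $d\ge2$, their rate also fails on almost every large, tight cluster of inputs with random labels.
- We prove a matching guarantee for all datasets; see Section 4.

### 1.1 Related Work

**Prefix Learning.** Known limitations of prompts concern expressivity and memory [WCWH23, MMCT25]. We know of no earlier lower bound for the optimization problem of [LSSY24].

**Neural Tangent Kernel.** The NTK is due to [JGH18]. Width $\lambda^{-2}\mathrm{poly}(n,d)$ is obtained for ReLU networks in [MOSW22], and for softmax networks with frozen values in [CLSS24]. Our example does not apply to those models. The width lower bounds of [JT20, MOSW22] concern ReLU networks and are expressed through a margin or through $n$. Tight conditions for linearization are given in [BL23]. We use three standard arguments from this literature: comparison with a reference point [JT20], a bound on the path length [OS19], and a square-root bound on weight movement [COB19, BL23].

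**Kernel Interpolation and Stability.** Attention whose values equal its keys is a gradient field [R+21], and curl-free kernels are classical in approximation theory [Fus08]. Reading eigenvalues of clustered inputs from polynomial interpolation is the flat-limit method [BU21]. That gradient descent avoids unstable fixed points is known from [LSJR16, AZS22]; we reprove the version we need.

## 2 Preliminary: Prefix Learning

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The $l$-th coordinate of $w$ is $w^{(l)}$. Expectations over $w$ use $\mathcal N(0,I_d)$. Positive constants $c,C$ may change between occurrences.

**Model.** The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R^d$ for $i\in[n]$, with $\|x_i\|,\|y_i\|\le1$. For tokens $W=(w_1,\dots,w_m)$ and signs $a\in\{\pm1\}^m$, the model of [LSSY24] outputs

$$F_i(W)=\frac{N_i(W)}{D_i(W)},\qquad N_i=\sum_{r=1}^m a_rw_re^{w_r\cdot x_i},\qquad D_i=\frac1m\sum_{r=1}^me^{w_r\cdot x_i}.$$

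We stack the outputs, numerators and labels into $F,N,Y\in\mathbb R^{nd}$.

**Training.** The loss is $\mathcal L(W)=\frac12\|F(W)-Y\|^2$. The initial tokens $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r$ are independent. The signs stay fixed, and $W(t+1)=W(t)-\eta\nabla\mathcal L(W(t))$ with $\eta>0$.

**The assumed kernel.** The matrix $H^*$ of [LSSY24, Definition G.1] has the following quadratic form, evaluated at $W(0)$:

$$b^\top H^*b=\frac1m\sum_{r=1}^m\Big\|\sum_{i=1}^n\Big\langle \frac{b_i}{D_i},\,a_rw_r-\frac{F_i}{m}\Big\rangle e^{w_r\cdot x_i}x_i\Big\|^2. \tag{1}$$

Since $H^*$ is random, we let $\lambda$ be a median of $\lambda_{\min}(H^*)$, capped at $1$. We assume $\lambda>0$, which forces the inputs to be distinct.

**The true kernel.** For $u\in\mathbb R^{nd}$, define

$$\varphi(w)=(we^{w\cdot x_i})_{i\in[n]},\qquad g_u=\langle u,\varphi\rangle,\qquad K=\mathbb E[\nabla\varphi\nabla\varphi^\top],\qquad \mu=\lambda_{\min}(K).$$

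Thus $\langle u,N\rangle=\sum_ra_rg_u(w_r)$ and $u^\top Ku=\mathbb E\|\nabla g_u\|^2$. Up to the factors $e^{-\|x_i\|^2/2}$, the matrix $K$ is the limit as $m\to\infty$ of $JJ^\top/m$, where $J$ is the Jacobian of $F$ at $W(0)$. Linear independence of exponentials gives $\mu>0$. Each diagonal entry of $K$ is at most $12e^2$, so $\mu\le100$.

## 3 Lower Bounds for Prefix Learning

We give the dataset in Section 3.1, compare the two kernels in Section 3.2, and state the lower bounds in Section 3.3.

### 3.1 Problem Setup

For $0<s\le10^{-3}$, let $\mathcal D_s$ be the following dataset in $\mathbb R^2$.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $x_i$ | $(\frac12,0)$ | $(\frac12+s,0)$ | $(\frac12,s)$ | $(-\frac12,\frac12)$ | $(-\frac12,-\frac12)$ |
| $y_i$ | $(\frac12,-\frac12)$ | $(0,\frac12)$ | $(-\frac12,0)$ | $0$ | $0$ |

The first three labels circulate around a small triangle, and $\|Y\|=1$. The last two points are needed only for Part 3 of Theorem 3.3.

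### 3.2 Neural Tangent Kernel

The numerator of the model is the gradient of $x\mapsto\sum_ra_re^{w_r\cdot x}$, so it has no curl. The matrix $H^*$ differentiates only the keys and misses this constraint.

**Lemma 3.1 (A quadratic gap).** *For $\mathcal D_s$ we have $\mu\le Y^\top KY\le Cs^4$. There are absolute constants $m_0,s_0$ such that, for $m\ge m_0$ and $s\le s_0$,*

$$\Pr[cs^2\le\lambda_{\min}(H^*)\le Cs^2]\ge0.99.$$

**Lemma 3.2 (The gap is at most quadratic).** *For every $\gamma>0$ there is $c_\gamma>0$ such that $\mu\ge c_\gamma(\lambda/n)^{2+\gamma}$ for all datasets and all $m$.*

### 3.3 Main Result: Lower Bounds on Time and Length

By Lemma 3.1, $\lambda=\Theta(s^2)$ on $\mathcal D_s$.

**Theorem 3.3 (Main result).** *The dataset $\mathcal D_s$ has the following properties.*

- ***Part 1 (Time).*** *Fix $\gamma\in(0,1)$ and $\beta\ge4$, and let $s$ be small enough in terms of them. Suppose $s^{-2-\gamma}\le m\le s^{-\beta}$ and $m\eta\le s^\gamma$. Then, with probability at least $0.49$,*
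$$\mathcal L(W(t))>0.1\quad\text{for all }t\text{ with }m\eta t\le s^{-4+\gamma}.$$
- ***Part 2 (Length, any algorithm).*** *For all $m$, $a$ and $W$, if $\mathcal L(W)\le0.1$ then $m\cdot\max_r\|w_r\|^3\ge s^{-2}$.*
- ***Part 3 (Length, any token norms).*** *Suppose $m\big(\log(2m)+(m\eta)^{-1/2}\big)^3\le10^{-12}s^{-2}$. Then gradient descent converges to a prefix of loss at most $0.1$ with probability zero.*

*Proof sketch.* For Part 1, we run gradient descent with labels $Y$ and $-Y$ from the same initialization. The runs separate slowly, and $\langle Y,N(W)\rangle$ has a very small Lipschitz constant, so they cannot both succeed early. Part 2 follows from $g_Y(w)=O(s^2\|w\|^3e^{w\cdot x_1})$ when $s\|w\|$ is small. For Part 3, a short prefix of small loss must contain a large token. Since the inputs surround the origin, such a token makes every fixed point of small loss unstable. The complete proofs are in Appendices D and E.

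**Discussion.** On $\mathcal D_s$, Theorem 3.2 of [LSSY24] prescribes $m=\Theta(s^{-4})$ and $m\eta=\Theta(s^2)$. It promises loss $\epsilon<0.1$, with probability above $0.9$, at training time $O(s^{-2}\log(1/\epsilon))$. Part 1 with $\beta=5$ refutes this by a factor $\lambda^{-1+o(1)}$. It also refutes the decay rate in their scaling law, Proposition 3.3.

The step that fails is their Lemma H.3, which treats the derivative through the values as negligible. In our example, the key part of $\nabla g_Y$ is $\frac s2e^{w\cdot x_1}(w^{(2)},-w^{(1)})+O(s^2)$. The value part cancels this leading term exactly.

A polynomial gap needs neither special offsets nor special labels.

**Proposition 3.4 (Generic clusters).** *Fix $n,d\ge2$ and $p\in\mathbb R^d$ with $0<\|p\|<1$. Let $k$ be the least integer with $\binom{k+d}{d}\ge n$, and $j$ the largest with $\binom{j+d}{d}\le nd$. For almost every $(\xi_1,\dots,\xi_n)$, the inputs $x_i=p+s\xi_i$ have the following property.*

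*Fix $\gamma\in(0,1)$ and $\beta\ge4k$, and let $s$ be small enough. Suppose $s^{-2k-\gamma}\le m\le s^{-\beta}$ and $m\eta\le s^\gamma$. Then $\lambda=\Theta(s^{2k})$. If the labels are independent and uniform in the unit ball, then with probability at least $0.95$ the loss exceeds $10^{-5}/d$ for all $t$ with $m\eta t\le s^{-2j+\gamma}$.*

The training time is therefore at least $\lambda^{-j/k+o(1)}$. We have $j/k\ge2$ for $n=d+1$, and $j/k\to d^{1/d}>1$ as $n\to\infty$.

## 4 A Matching Convergence Guarantee

No other dataset gives larger exponents than $\mathcal D_s$.

**Theorem 4.1.** *For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. Let $\epsilon,\delta\in(0,0.1)$, and suppose*

$$m\ge C_\gamma(nd)^{11}\delta^{-\gamma}(n/\lambda)^{1+\gamma},\qquad \eta\le\frac{m^{-1-\gamma}}{C_\gamma(nd)^7}.$$

*Then, with probability at least $1-\delta$ and simultaneously for all labels, gradient descent converges to a prefix of zero loss. Every token stays within distance $1$ of its initialization, and*

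$$\mathcal L(W(t))\le\epsilon\quad\text{whenever}\quad m\eta t\ge C_\gamma(n/\lambda)^{2+\gamma}\log(m/\epsilon).$$

*Proof sketch.* We measure changes of the kernel relative to $K$. Hypercontractivity shows that each token can move a distance $\mu^{o(1)}/\mathrm{poly}(n,d)$ before the kernel degenerates. A first phase removes the large initial residual. A second phase converges geometrically once $m\sqrt\mu$ is large. Lemma 3.2 then converts $\mu$ into $\lambda$. The complete proof is in Appendix C.

On $\mathcal D_s$, this gives length $s^{-2-o(1)}$ and time $s^{-4-o(1)}$, with $m\eta=s^{o(1)}$ and tokens of norm $O(\sqrt{\log m})$. So the power of $s$ is sharp in all three parts of Theorem 3.3.

## 5 Conclusion

The kernel analysis of stylized prefix learning has worst-case exponent $1$ for the length and $2$ for the time. Both are forced by the curl constraint that arises when a token serves as both key and value.

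**Limitations.** Our lower bounds do not exclude much shorter prefixes whose tokens grow polynomially large under very small steps. We have not optimized the powers of $n$ and $d$. The results do not bear on the NTK-Attention algorithm or the experiments of [LSSY24].

# Appendix

**Roadmap.** Appendix A collects Gaussian estimates. Appendix B proves Lemmas 3.1 and 3.2. Appendix C controls the trajectory and proves Theorem 4.1. Appendix D uses this control to prove the lower bounds on time. Appendix E proves the lower bounds on length.

## A Preliminary of Analysis

Here $f$ denotes a vector-valued function whose coordinates are finite sums of polynomials times exponentials $e^{w\cdot x}$. For $q>0$, define

$$\|f\|_{(q)}^2=\sum_{j\ge0}\frac{q^j}{j!}\|\mathbb E\nabla^jf\|^2,\qquad f^*(w)=\max_{0\le l\le2}\ \sup_{\|v\|\le1}\|\nabla^lf(w+v)\|.$$

**Fact A.1.**

- *Part 1 (Parseval for Hermite series). $\|f\|_{L^2}=\|f\|_{(1)}$, and $\mathbb E\|\nabla f\|^2=\sum_j j\|\mathbb E\nabla^jf\|^2/j!$.*
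- *Part 2 (Hypercontractivity [Nel73]). $\|f\|_{L^q}\le\|f\|_{(q-1)}$ for $q\ge2$.*
- *Part 3 (Hölder). $\|f\|_{(q_0^{1-\theta}q_1^\theta)}\le\|f\|_{(q_0)}^{1-\theta}\|f\|_{(q_1)}^\theta$ for $\theta\in(0,1)$.*
- *Part 4 (Marcinkiewicz–Zygmund; see [LT91]). For $q\ge2$ and i.i.d. centered vectors $\zeta_r$ in a Hilbert space, $\|\sum_{r\le m}\zeta_r\|_{L^q}\le C_q\sqrt m\,\|\zeta_1\|_{L^q}$.*

Part 2 passes from scalars to vectors because the Ornstein–Uhlenbeck operator is positive.

**Lemma A.2.** *For $q\ge2$, we have $\|f^*\|_{L^q}\le C\|f\|_{(q)}$.*

*Proof.* For each $k$,

$$\|\nabla^kf\|_{L^q}^2\le k!\sum_{j\ge k}\binom jk(q-1)^{j-k}\frac{\|\mathbb E\nabla^jf\|^2}{j!}\le k!\,\|f\|_{(q)}^2,$$

where the first step is hypercontractivity and the second is the binomial theorem. Taylor expansion gives $f^*\le\sum_{l\le2}\sum_k\|\nabla^{k+l}f\|/k!$. The claim follows because $\sum_k\sqrt{(k+2)!}/k!<\infty$. ∎

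**Lemma A.3.** *For every $u$, we have $\mathbb Eg_u^2\le4n\,u^\top Ku$.*

*Proof.* By Parseval, the variance of $g_u$ is at most $u^\top Ku$. To bound the mean, view $T_j=\mathbb E\nabla^{2j}g_u$ as a $d^j\times d^j$ matrix. Then

$$0=g_u(0)=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\operatorname{tr}T_j.$$

This formula for the value at $0$ is immediate for $e^{w\cdot x}$, and differentiating in $x$ gives it for $g_u$.

All derivatives of $g_u$ lie in the span of the $2n$ functions $e^{w\cdot x_i}$ and $(u_i\cdot w)e^{w\cdot x_i}$. Hence $T_j$ has rank at most $2n$, and $|\operatorname{tr}T_j|\le\sqrt{2n}\|T_j\|$. Therefore

$$|\mathbb Eg_u|\le\sqrt{2n}\sum_{j\ge1}j^{-1/4}\frac{\|T_j\|}{\sqrt{(2j)!}}\le\Big(n\sum_{j\ge1}j^{-3/2}\Big)^{1/2}\sqrt{u^\top Ku}\le\sqrt{3n\,u^\top Ku},$$

where the first step uses $\binom{2j}{j}\le4^j/\sqrt j$, and the second uses Cauchy–Schwarz and Parseval. ∎

Define $\psi=K^{-1/2}\varphi$ and $\chi(w)=(e^{w\cdot x_i})_{i\in[n]}$. Note that $\mathbb E\nabla\psi\nabla\psi^\top=I$.

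**Lemma A.4.** *For $q\ge2$, $\theta\in(0,1)$ and $f\in\{\varphi,\chi,\psi\}$, we have $\|f\|_{(q)}\le C_{q,\theta}\,nd\,\mu^{-\theta}$.*

*Proof.* We have $\mathbb E\varphi_i(w+v)=(v+x_i)e^{v\cdot x_i+\|x_i\|^2/2}$. Differentiating at $v=0$ gives $\|\mathbb E\nabla^j\varphi_i\|\le\sqrt e(1+j\sqrt d)$. Similarly, $\|\mathbb E\nabla^j\chi_i\|\le\sqrt e$. Thus $\|\varphi\|_{(Q)}$ and $\|\chi\|_{(Q)}$ are at most $C_Q\sqrt{nd}$ for every $Q$. Since $\mu\le100$, this settles $\varphi$ and $\chi$.

It also gives $\|\psi\|_{(Q)}\le C_Q\sqrt{nd/\mu}$. Lemma A.3, applied to each coordinate of $\psi$, gives $\|\psi\|_{(1)}^2\le4n^2d$. Now apply Hölder with $q_0=1$ and $q_1=q^{1/\theta}$. ∎

## B Neural Tangent Kernel

### B.1 Clustered Inputs

**Lemma B.1.** *Suppose the following conditions hold.*

- *The inputs are $x_i=p_i+s\xi_i$, with $p_i,\xi_i$ fixed and $0<\|p_i\|<1$. Indices with the same center $p_i$ form a cluster.*
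- *$k\ge1$ is the least degree such that, in every cluster, polynomials of degree at most $k$ interpolate arbitrary values on the $\xi_i$.*

*Then, with constants depending on the $p_i$ and $\xi_i$:*

- *Part 1. For $m\ge m_0$ and $s\le s_0$, we have $cs^{2k}\le\lambda_{\min}(H^*)\le Cs^{2k}$ with probability at least $0.99$.*
- *Part 2. Let $u$ be a unit vector supported on one cluster, with $\sum_iu_i\cdot\nabla P(\xi_i)=0$ for all polynomials $P$ of degree at most $j$. Then $u^\top Ku\le Cs^{2j}$.*

*Proof of Part 1.* Write $w_r=w_r(0)$, and define

$$\bar F(x)=\frac{\sum_ra_rw_re^{w_r\cdot x}}{\sum_re^{w_r\cdot x}},\qquad M_r(x)=e^{w_r\cdot x}\,x\,(w_r-a_r\bar F(x))^\top.$$

With $u_i=b_i/D_i$, Eq. (1) reads $b^\top H^*b=\frac1m\sum_r\|\sum_iM_r(x_i)u_i\|^2$. Taylor expansion at the centers gives

$$\sum_iM_r(x_i)u_i=\sum_{p}\sum_{|\alpha|\le k}\partial^\alpha M_r(p)z_{p,\alpha}+O\big(s^{k+1}\|u\|\,\|M_r\|_{C^{k+1}}\big),\qquad z_{p,\alpha}=\frac{s^{|\alpha|}}{\alpha!}\sum_{i:\,p_i=p}\xi_i^\alpha u_i.$$

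The definition of $k$ implies $\min_{\|u\|=1}\|z\|=\Theta(s^k)$.

By the uniform law of large numbers, almost surely $\frac1m\sum_re^{w_r\cdot x}\to e^{\|x\|^2/2}$ and $\bar F\to0$ in $C^{k+1}$ of the unit ball. Hence eventually $D_i\in[\frac12,2]$ and $\frac1m\sum_r\|M_r\|_{C^{k+1}}^2\le C$.

The quadratic form $\frac1m\sum_r\|\sum_{p,\alpha}\partial^\alpha M_r(p)z_{p,\alpha}\|^2$ in the variable $z$ does not depend on $s$. Since $\partial_x^\alpha(e^{w\cdot x}x)=\nabla_w(w^\alpha e^{w\cdot x})$, it converges almost surely to

$$\mathbb E\|\nabla(w\cdot Z)-Z\|^2,\qquad Z(w)=\sum_{p,\alpha}w^\alpha e^{w\cdot p}z_{p,\alpha}.$$

This limit is positive definite. Indeed, if it vanishes, the entire function $P=w\cdot Z$ satisfies $\nabla P=Z$, and hence $P=w\cdot\nabla P$. So $P$ is linear and $Z$ is constant. The centers are nonzero, so $z=0$.

Thus for $m\ge m_0$, with probability at least $0.99$, every $b$ satisfies

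$$c\|z\|-Cs^{k+1}\|u\|\le\sqrt{b^\top H^*b}\le C\|z\|+Cs^{k+1}\|u\|,$$

and $\|u\|/2\le\|b\|\le2\|u\|$. Part 1 follows for small $s$.

*Proof of Part 2.* Taking $P(\xi)=(w\cdot\xi)^{l+1}$ gives $\sum_i(u_i\cdot w)(w\cdot\xi_i)^l=0$ for $l<j$. If $p$ is the center of the cluster, then

$$g_u(w)=e^{w\cdot p}\sum_i(u_i\cdot w)\sum_{l\ge j}\frac{(s\,w\cdot\xi_i)^l}{l!}.$$

So $\|\nabla g_u(w)\|\le Cs^je^{C\|w\|}$. Square and take expectations. ∎

*Proof of Lemma 3.1.* The dataset has one cluster with offsets $0,e_1,e_2$, and two singletons. So $k=1$. We have $y_1+y_2+y_3=0$, and $y_2\cdot Se_1+y_3\cdot Se_2=0$ for every symmetric matrix $S$. Hence $u=Y$ satisfies Part 2 with $j=2$. ∎

### B.2 Proof of Lemma 3.2

We compare both kernels with the matrix $G_{il}=e^{x_i\cdot x_l/3}$. Let $\nu=\lambda_{\min}(G)$, which is positive because the inputs are distinct.

**Bounding $\nu$ by $\mu$.** Let $\mathcal H_q$ be the Hilbert space with reproducing kernel $e^{x\cdot x'/q}$. Its squared norm is $\sum_jq^j\|\nabla^jP(0)\|^2/j!$. The product theorem for kernels [Aro50] gives $\|P_1P_2P_3\|_{\mathcal H_1}\le\prod_l\|P_l\|_{\mathcal H_3}$.

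Fix $u$ and $i$. The function $\ell\in\mathcal H_3$ of least norm with $\ell(x_l)=\mathbf 1_{l=i}$ satisfies $\|\ell\|_{\mathcal H_3}^2=(G^{-1})_{ii}\le1/\nu$. As in Hermite interpolation, put

$$P(x)=\ell(x)^2\;u_i\cdot(x-x_i).$$

Then $P(x_l)=0$ and $\nabla P(x_l)=\mathbf 1_{l=i}u_i$ for all $l$. Also $\|P\|_{\mathcal H_1}\le2\|u_i\|/\nu$.

Replace each monomial in the Taylor series of $P$ by the corresponding Hermite polynomial. The result $\tilde P$ satisfies $\|\tilde P\|_{L^2}=\|P\|_{\mathcal H_1}$ and $\mathbb E[\tilde Pe^{w\cdot x}]=e^{\|x\|^2/2}P(x)$. Differentiating in $x$ gives $\mathbb E[\tilde Pg_u]=e^{\|x_i\|^2/2}\|u_i\|^2$. By Cauchy–Schwarz, $\|u_i\|\le2\|g_u\|_{L^2}/\nu$. Squaring, summing over $i$ and applying Lemma A.3, we get

$$\nu\le4n\sqrt\mu. \tag{2}$$

**Bounding $\lambda$ by $\nu$.** Let $z$ be a unit eigenvector of $G$ for $\nu$, and put $f(w)=\sum_iz_ie^{\sqrt2\,w\cdot x_i-\|x_i\|^2}$. Then $\|f\|_{(q)}^2=\sum_{i,l}z_iz_le^{2q\,x_i\cdot x_l}$. This equals $\nu$ at $q=1/6$ and is always at most $ne^{2q}$. By Hölder, $\|f\|_{(4)}^2\le C_\theta n^\theta\nu^{1-\theta}$ for every $\theta\in(0,1)$.

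Take $b_i=z_ie^{-\|x_i\|^2}D_i^2e_1$ in Eq. (1). The $r$-th inner sum becomes

$$\frac1{\sqrt2\,m}\sum_{r'\ne r}\big(a_rw_r^{(1)}-a_{r'}w_{r'}^{(1)}\big)\,\nabla f\Big(\frac{w_r+w_{r'}}{\sqrt2}\Big).$$

Each argument of $\nabla f$ is standard Gaussian. Jensen's inequality, Cauchy–Schwarz and Lemma A.2 therefore give $\mathbb E[b^\top H^*b]\le C\|f\|_{(4)}^2$.

Next, $D_i\ge\exp(\frac1m\sum_rw_r\cdot x_i)$, so $\mathbb E\|b\|^{-2}\le e^2\sum_iz_i^2\,\mathbb ED_i^{-4}\le e^{10}$. Hence

$$\lambda\le4\Big(\mathbb E\sqrt{\lambda_{\min}(H^*)}\Big)^2\le4\,\mathbb E[b^\top H^*b]\;\mathbb E\|b\|^{-2}\le C_\theta\,n\,\mu^{(1-\theta)/2},$$

where the first step is Markov's inequality, the second is Cauchy–Schwarz, and the last uses Eq. (2). Choose $\theta$ with $2/(1-\theta)=2+\gamma$. ∎

## C Convergence of Prefix Learning

Fix $\theta\in(0,\frac12]$ and $\delta\in(0,0.1)$. Define

$$\kappa=C_\theta\,nd\,\Big(\frac m{\mu\delta}\Big)^\theta,\qquad\mathcal B_\rho=\{W:\max_r\|w_r-w_r(0)\|\le\rho\}.$$

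We take $C_\theta$ large, so that in particular $\kappa\ge10^4nd$. We write $h=F-Y$ for the residual and $J$ for the Jacobian of $F$.

### C.1 Initialization and Smoothness

**Lemma C.1.** *With probability at least $1-\delta$, the following event $\mathcal E$ holds at $W(0)$. It does not depend on the labels.*

- *$\varphi^*(w_r),\chi^*(w_r),\psi^*(w_r)\le\kappa$ for all $r$.*
- *$\|\sum_r(\nabla\psi(w_r)\nabla\psi(w_r)^\top-I)\|\le\kappa^2\sqrt m$.*
- *$\|\sum_ra_r\psi(w_r)\|\le\kappa\sqrt m$ and $\|\sum_r(\chi(w_r)-\mathbb E\chi)\|\le\kappa\sqrt m$.*

*Proof.* Let $q=1/\theta$. By Lemmas A.2 and A.4, the functions $\varphi^*,\chi^*,\psi^*$ have $L^{2q}$ norm $O_\theta(nd\,\mu^{-\theta})$. Apply Markov's inequality to $q$-th moments. The first item then needs a union bound over $r$, and the others need Part 4 of Fact A.1. ∎

In Lemmas C.2–C.4, D.1 and D.2, we assume that $\mathcal E$ holds and that

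$$m\sqrt\mu\ge\kappa^{10},\qquad m\eta\le\kappa^{-7}. \tag{3}$$

Since $\mu\le100$, this implies $m\ge\kappa^9$.

**Lemma C.2.** *On $\mathcal B_1$, we have $\frac14\le D_i\le6$, $\|h\|\le5\kappa m$, and*

$$\|J\|_{\rm op}^2\le\kappa^5m,\qquad\|\partial F/\partial w_r\|_{\rm op}\le\kappa^3,\qquad\|\nabla^2F\|_{\rm op}\le\kappa^4,\qquad\|\nabla^2\mathcal L\|_{\rm op}\le1/\eta.$$

*On $\mathcal B_{1/(10\kappa)}$, we have $|D_i-e^{\|x_i\|^2/2}|\le1/\kappa$.*

*Proof.* Initially $|D_i-e^{\|x_i\|^2/2}|\le\kappa/\sqrt m$, and on $\mathcal B_\rho$ each $D_i$ changes by a factor at most $e^\rho$. This gives both claims on $D_i$. We also have $\|N\|\le\kappa m$. The derivatives along any unit direction satisfy

$$\|N'\|\le\kappa\sqrt m,\qquad\|N''\|\le\kappa,\qquad|D_i'|\le\kappa/\sqrt m,\qquad|D_i''|\le\kappa/m.$$

The quotient rule gives $\|F'\|\le20\kappa^2\sqrt m$ and $\|F''\|\le180\kappa^3$. If the direction moves only one token, the bounds on first derivatives improve by a factor $\sqrt m$. Finally, $\|\nabla^2\mathcal L\|_{\rm op}\le\|J\|_{\rm op}^2+\kappa^4\|h\|\le6\kappa^5m\le1/\eta$. ∎

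Define $A(W)=[a_1\nabla\psi(w_1),\dots,a_m\nabla\psi(w_m)]$, the Jacobian of $K^{-1/2}N$. On $\mathcal E$, the matrix $A_0=A(W(0))$ satisfies $A_0A_0^\top\succeq\frac m2I$.

### C.2 Induction Part 1. Large Residuals

**Lemma C.3.** *Let $\tau$ be the first time at which $\|h(\tau)\|\le\kappa^7$. Then $W(t)\in\mathcal B_{2\kappa^{-2}}$ for $t\le\tau$, and*

$$\eta\sum_{t<\tau}\|h(t)\|^2\le2\kappa^2,\qquad\eta\sum_{t<\tau}\|h(t)\|\le2\kappa^{-5},\qquad\eta\tau\le2\kappa^{-12}.$$

*Proof.* Define the reference point

$$W^\circ=W(0)-A_0^\top(A_0A_0^\top)^{-1}\sum_ra_r\psi(w_r(0)).$$

Then $\|W^\circ-W(0)\|^2\le2\kappa^2$. Each token is displaced by at most $2\kappa^2/\sqrt m$, so $W^\circ\in\mathcal B_1$. The linearization of $N$ at $W(0)$ vanishes at $W^\circ$. Hence $\|N(W^\circ)\|\le\kappa^3$ and $\|F(W^\circ)-Y\|\le\kappa^4$.

We prove by induction on $t\le\tau$ that $W(t)\in\mathcal B_{2\kappa^{-2}}$ and

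$$\|W(t)-W^\circ\|^2+\eta\sum_{t'<t}\|h(t')\|^2\le2\kappa^2. \tag{4}$$

Suppose these hold at some $t<\tau$. Taylor's theorem gives

$$\langle\nabla\mathcal L,W(t)-W^\circ\rangle=\langle h,J(W(t)-W^\circ)\rangle\ge\|h\|\,(\|h\|-\kappa^4-\kappa^6)\ge\tfrac34\|h\|^2.$$

Also $\eta\|\nabla\mathcal L\|^2\le\frac12\|h\|^2$. So the squared distance to $W^\circ$ drops by at least $\eta\|h\|^2$, which proves Eq. (4) at $t+1$.

Since $\|h\|>\kappa^7$ before $\tau$, it follows that $\eta\sum_{t'\le t}\|h(t')\|\le2\kappa^{-5}$. By Lemma C.2, each token has moved at most $\kappa^3\cdot2\kappa^{-5}$. This closes the induction, and the three bounds follow from Eq. (4). ∎

### C.3 Induction Part 2. Small Residuals

**Lemma C.4.** *Let $\Lambda=m\sqrt\mu/\kappa^3$, and let $\tau_1$ be the first time at which $\|h(\tau_1)\|\le\Lambda$. Then $\tau_1\le\min\{\tau,1/(m\eta\mu)\}$. The iterates stay in $\mathcal B_{1/(10\kappa)}$ and converge. For $t\ge\tau_1$,*

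$$\|h(t)\|^2-\|h(t+1)\|^2\ge\eta\|\nabla\mathcal L(W(t))\|^2\ge\frac{m\eta\mu}{144}\|h(t)\|^2. \tag{5}$$

*Proof.* Eq. (3) gives $\Lambda\ge\kappa^7$, so $\tau_1\le\tau$. Lemma C.3 gives $\eta\tau_1\le2\kappa^2/\Lambda^2\le1/(m\mu)$.

Consider $W\in\mathcal B_{1/(10\kappa)}$ with $\|h\|\le\Lambda$. Put $u_i=h_i/D_i$ and $v=K^{1/2}u$. Then

$$\nabla_{w_r}\mathcal L=a_r\nabla\psi(w_r)^\top v-\frac1m\sum_i\langle u_i,F_i\rangle e^{w_r\cdot x_i}x_i.$$

The second term has norm at most $2\kappa\Lambda\|u\|/m\le2\kappa^{-2}\|v\|$. Moreover $\|A(W)-A_0\|\le\sqrt m/10$, so $\|A(W)^\top v\|\ge0.6\sqrt m\|v\|$. Therefore

$$\|\nabla\mathcal L\|\ge\frac{\sqrt m}2\|v\|\ge\frac{\sqrt{m\mu}}{12}\|h\|,\qquad\|\nabla_{w_r}\mathcal L\|\le2\kappa\|v\|\le\frac{4\kappa}{\sqrt m}\|\nabla\mathcal L\|. \tag{6}$$

By Lemma C.2, a step from such a point moves each token by at most $5\kappa^{-3}$, so it stays in $\mathcal B_1$. There $\mathcal L$ is $(1/\eta)$-smooth, and Eq. (5) holds for this step. In particular, the residual does not increase, and

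$$\eta\|\nabla\mathcal L(W(t))\|\le\frac{24}{\sqrt{m\mu}}\big(\|h(t)\|-\|h(t+1)\|\big).$$

Summing from $\tau_1$ bounds the path length by $24\Lambda/\sqrt{m\mu}$. By Eq. (6), each token moves at most $96\kappa^{-2}$ after $\tau_1$. Its total movement is at most $98\kappa^{-2}<1/(10\kappa)$, so the argument applies at every $t\ge\tau_1$ by induction. The finite path length gives convergence. ∎

### C.4 Proof of Theorem 4.1

Put $X=n/\lambda\ge1$. Lemma 3.2 gives $\mu\ge c_\gamma X^{-2-\gamma}$. For $C_\gamma$ large, the hypothesis on $m$ gives $1/\mu\le m^2$ and $1/\delta\le m^{1/\gamma}$. With $\theta=\gamma^2/800$, we obtain $\kappa\le C_\theta\,nd\,m^{\gamma/200}$.

The hypothesis on $m$ also gives $m^{1-\gamma/20}\ge\sqrt{C_\gamma}\,(nd)^{10}X^{1+\gamma/2}$. Together with the hypothesis on $\eta$, this implies Eq. (3) for $C_\gamma$ large. Since $\Lambda\le m$, Lemma C.4 gives

$$\mathcal L(W(t))\le m^2e^{-m\eta\mu t/144}\quad\text{whenever }m\eta\mu t\ge1.$$

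This is the claimed rate. The other claims are part of Lemma C.4. ∎

## D Lower Bounds on Training Time

### D.1 Comparing Two Runs

**Lemma D.1.** *Let $W(t)$ and $W'(t)$ be the runs with labels $Y$ and $Y'$, started from the same tokens and signs. Then $\|W(t)-W'(t)\|\le3\kappa^7\sqrt{\eta t}$ for all $t$.*

*Proof.* Primes refer to the second run. Put $\Delta=W-W'$, $f=F-F'$ and $y=Y-Y'$, so that $h-h'=f-y$. By Lemma C.2, both $J\Delta$ and $J'\Delta$ are within $\frac12\kappa^4\|\Delta\|^2$ of $f$. Hence

$$\langle\Delta,J^\top h-J'^\top h'\rangle\ge\langle f,f-y\rangle-\tfrac12\kappa^4\|\Delta\|^2(\|h\|+\|h'\|),$$

$$\|J^\top h-J'^\top h'\|\le\|J\|_{\rm op}\|f-y\|+\kappa^4\|\Delta\|\,\|h'\|.$$

Let $\alpha_t=\eta\kappa^4(\|h(t)\|+\|h'(t)\|)$. Then

$$\begin{aligned}\|\Delta(t+1)\|^2&\le(1+\alpha_t+2\alpha_t^2)\|\Delta(t)\|^2+\eta\big(\|f-y\|^2-2\langle f,f-y\rangle\big)\\&\le e^{2\alpha_t}\|\Delta(t)\|^2+4n\eta,\end{aligned}$$

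where the first step uses $2\eta\|J\|_{\rm op}^2\le1$, and the second holds because the last bracket equals $\|y\|^2-\|f\|^2\le4n$.

Let $T_0=\lfloor2\kappa^{-12}/\eta\rfloor$. In each run $\tau\le T_0$, and the residual is at most $\kappa^7$ from time $\tau$ on. With Lemma C.3, this gives $\sum_{t<T_0}\alpha_t\le8/\kappa$. So $\|\Delta(t)\|^2\le5n\eta t$ for $t\le T_0$.

For $t>T_0$, Cauchy–Schwarz and Eq. (5) give

$$\|W(t)-W(T_0)\|^2\le\eta t\sum_{t'\ge T_0}\eta\|\nabla\mathcal L(W(t'))\|^2\le\eta t\,\kappa^{14}.$$

The same holds for $W'$, and the triangle inequality finishes the proof. ∎

The next lemma says that all labels which can be fitted early lie in one thin slab.

**Lemma D.2.** *Suppose the following conditions hold.*

- *$u$ is a unit vector, and $\bar u_i=e^{\|x_i\|^2/2}u_i$.*
- *$T=\lfloor\kappa^{-18}/(m\eta\,u^\top Ku)\rfloor$.*
- *The runs with labels $Y$ and $Y'$ both reach loss at most $\epsilon\le0.1$ by step $T$.*

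*Then $|\langle\bar u,Y-Y'\rangle|\le5\sqrt\epsilon+7\sqrt n/\kappa$.*

*Proof.* By Eq. (5), both losses are still at most $\epsilon$ at step $T$. Define

$$\Psi(W)=\langle u,N(W)\rangle=\Big\langle K^{1/2}u,\sum_ra_r\psi(w_r)\Big\rangle.$$

This function is $\kappa\sqrt{m\,u^\top Ku}$-Lipschitz on $\mathcal B_1$. Lemma D.1 gives $|\Psi(W(T))-\Psi(W'(T))|\le3/\kappa$.

We also have $\Psi=\sum_iD_i\langle u_i,F_i\rangle$. By the last claim of Lemma C.2,

$$|\Psi(W(T))-\langle\bar u,Y\rangle|\le\|F\|/\kappa+\sqrt e\,\|h\|\le2\sqrt n/\kappa+2.5\sqrt\epsilon.$$

The same bound holds for the second run. Add the three bounds. ∎

### D.2 Proofs of Part 1 of Theorem 3.3 and of Proposition 3.4

**Choice of parameters.** In both statements, $\lambda=\Theta(s^{2k})$ and some unit vector $u$ satisfies $u^\top Ku\le Cs^{2j}$.

- For $\mathcal D_s$, this is Lemma 3.1, with $k=1$, $j=2$ and $u=Y$.
- For Proposition 3.4, apply Lemma B.1. Polynomial evaluation matrices have full rank at almost every point set, so the least interpolation degree is $k$. The polynomials of degree at most $j$, modulo constants, have dimension $\binom{j+d}{d}-1<nd$. So a suitable $u$ exists.

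Lemma 3.2 gives $\mu\ge cs^{4k+\gamma}$. Take $\delta=0.01$. Since $m\le s^{-\beta}$, we can fix $\theta$ so small that $\kappa\le s^{-\gamma/40}$ for all small $s$. Then $m\sqrt\mu\ge cs^{-\gamma/2}\ge\kappa^{10}$ and $m\eta\le s^\gamma\le\kappa^{-7}$, which is Eq. (3). Moreover,

$$\kappa^{-18}/(u^\top Ku)\ge s^{-2j+\gamma}.$$

So on $\mathcal E$, Lemma D.2 covers all the steps in question.

**The dataset $\mathcal D_s$.** Take $Y'=-Y$ and $\epsilon=0.1$. Then $\langle\bar u,Y-Y'\rangle\ge2>5\sqrt{0.1}+7\sqrt n/\kappa$. Hence on $\mathcal E$, at most one of the two runs reaches loss $0.1$ in time.

Replacing $(a,Y)$ by $(-a,-Y)$ leaves the function $\mathcal L$ unchanged. So the two runs succeed with the same probability, which is at most $(1+\delta)/2\le0.51$.

The conclusion also holds if $\eta$ is computed from the realized value of $\lambda_{\min}(H^*)$, as in [LSSY24]. Indeed, $H^*$ is invariant under $a\mapsto-a$, and intersecting $\mathcal E$ with the event of Lemma 3.1 bounds the success probability by $(1+0.02)/2$.

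**Random labels.** Now $Y$ is log-concave with covariance $I/(d+2)$, and $\|\bar u\|\ge1$. A log-concave density on the line with variance $\sigma^2$ is at most $1/\sigma$ [LV07, Lemma 5.5]. So $\langle\bar u,Y\rangle$ has density at most $\sqrt{3d}$.

Take $\epsilon=10^{-5}/d$ and condition on the initialization. Lemma D.2 bounds the success probability by

$$\delta+\sqrt{3d}\,\big(5\sqrt\epsilon+7\sqrt n/\kappa\big)<0.05.\qquad∎$$

## E Lower Bounds on Prefix Length

In this appendix the dataset is $\mathcal D_s$, the signs are arbitrary, and $R=\max_r\|w_r\|$. Loss at most $0.1$ implies $\|h\|\le0.45$.

### E.1 Proof of Part 2 of Theorem 3.3

If $sR>0.1$, then $R^3>10^{-3}s^{-3}\ge s^{-2}$, and we are done. So assume $sR\le0.1$. Writing $E(t)=e^t-1-t$, we have

$$g_Y(w)=\tfrac12e^{w\cdot x_1}\big(w^{(2)}E(sw^{(1)})-w^{(1)}E(sw^{(2)})\big).$$

Since $|E(t)|\le\frac12t^2e^{|t|}$, it follows that $|g_Y(w_r)|\le\frac13s^2R^3e^{w_r\cdot x_1}$. Also $D_2/D_1$ and $D_3/D_1$ lie in $[e^{-0.1},e^{0.1}]$. Therefore

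$$\frac{D_1}3\le D_1\big(e^{-0.1}-0.45e^{0.1}\big)\le\sum_{i\le3}D_i\langle y_i,F_i\rangle=\sum_ra_rg_Y(w_r)\le\frac{s^2R^3\,mD_1}3.$$

This gives $mR^3\ge s^{-2}$. ∎

### E.2 Proof of Part 3 of Theorem 3.3

For $m=1$, the output does not depend on the input and the loss is at least $1/2$. So assume $m\ge2$. Let $\Gamma(W)=W-\eta\nabla\mathcal L(W)$.

**Step 1. Every point of small loss has a Hessian eigenvalue above $2/\eta$.** Suppose $\mathcal L(W)\le0.1$. Part 2 and the hypothesis give

$$R\ge10^4\big(\log(2m)+(m\eta)^{-1/2}\big). \tag{7}$$

The triangle $x_1x_4x_5$ contains the disc of radius $1/5$ about the origin. So some $i\in\{1,4,5\}$ has $\max_rw_r\cdot x_i\ge R/5$. Let $S_{lr}=e^{w_r\cdot x_l}/(mD_l)$ be the attention weights. For each input, their entropy is at most $\log m$. Hence

$$\sum_rS_{ir}\,w_r\cdot x_i=\log\sum_re^{w_r\cdot x_i}+\sum_rS_{ir}\log S_{ir}\ge\frac R5-\log m\ge\frac R{10}.$$

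Move in the direction $\Delta=(a_rx_i)_{r\in[m]}$. Then

$$F_l(W+t\Delta)=m\sum_rS_{lr}(t)a_rw_r+mtx_i,\qquad S_{lr}(t)\propto S_{lr}e^{ta_r\,x_i\cdot x_l}.$$

Primes now denote derivatives at $t=0$. With $\bar a=\sum_rS_{ir}a_r$, and using $|F_i\cdot x_i|\le1$, we get

$$x_i\cdot F_i'=\|x_i\|^2\Big(m\sum_rS_{ir}\,w_r\cdot x_i-\bar a\,F_i\cdot x_i+m\Big)\ge\frac{\|x_i\|^2\,mR}{10}.$$

Also $|S_{lr}''|\le4S_{lr}$, so $\|F''\|\le4\sqrt5\,mR$. Since $\|\Delta\|^2=m\|x_i\|^2\ge m/4$,

$$\lambda_{\max}(\nabla^2\mathcal L)\ge\frac{\|F_i'\|^2-\|h\|\,\|F''\|}{\|\Delta\|^2}\ge\frac{mR^2}{100}-20R\ge\frac{mR^2}{200}>\frac2\eta,$$

where the last two steps use Eq. (7).

**Step 2. Few orbits stay near a fixed point of small loss.** Let $Z$ be such a fixed point. By Step 1, the symmetric matrix $\nabla\Gamma(Z)$ has an eigenvalue below $-1$. Let $V_+$ be the span of its eigenvectors with eigenvalues of modulus above $1$. Write $1+5\sigma$ for the least such modulus, and decompose vectors as $v=v_++v_-$ along $V_+$ and $V_+^\perp$.

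Choose a closed ball $U$ around $Z$ on which $\|\nabla\Gamma-\nabla\Gamma(Z)\|_{\rm op}\le\sigma$. Suppose two points of $U$ differ by $v\ne0$ with $\|v_+\|\ge\|v_-\|$. Their images then differ by a vector $\tilde v$ with

$$\|\tilde v_+\|\ge(1+3\sigma)\|v_+\|,\qquad\|\tilde v_-\|\le(1+2\sigma)\|v_+\|.$$

The condition persists and the difference grows geometrically, so the two orbits cannot both stay in $U$. Thus the closed set of points whose orbits stay in $U$ meets each translate of $V_+$ at most once. By Fubini's theorem, it is a null set.

**Step 3. Preimages of null sets under $\Gamma$ are null.** Consider $W_M=(Mv,-Mv,0,\dots,0)$, with $v=(1,0)$ or $v=(1,2)$, and let $M\to\infty$. Each $F_i$ equals $ma_1w_1$ or $ma_2w_2$, according to the sign of $v\cdot x_i$, plus an error term. At $W_M$, this error and its first two derivatives are exponentially small in $M$, while the residual is $O(M)$. Hence $\nabla^2\mathcal L(W_M)$ tends to

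$$m^2\operatorname{diag}(3I,2I,0)\qquad\text{or}\qquad m^2\operatorname{diag}(4I,I,0),$$

respectively. These limits share no nonzero eigenvalue. So for every $\eta$, the analytic function $\det(I-\eta\nabla^2\mathcal L)$ is not identically zero. Thus $\Gamma$ is a local diffeomorphism outside a null set, which proves the claim.

**Combining the steps.** The interiors of countably many balls from Step 2 cover all fixed points of loss at most $0.1$. The limit of a convergent orbit is a fixed point. If its loss is at most $0.1$, the orbit eventually stays in one of these balls. By Steps 2 and 3, the initializations of such orbits form a null set. Since $W(0)$ has a density, this event has probability zero. ∎
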